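# Estimation of an angular power spectrum without knowing which detectors are independent

Claude

*Autonomous unpublished manuscript*

## Abstract

The cross-power spectrum removes noise bias from CMB maps, provided one knows which detectors have uncorrelated noise. We show that this knowledge is not needed, and we determine what it is worth.

If the $k$ detectors can be split in some unknown way into two sets with mutually uncorrelated noise, the power spectrum is identified. It is estimated by the longest edge of the minimum spanning tree of the pairwise cross-spectra. For $n$ independent Gaussian modes, total power at most $P$ per detector and at least $s$ detectors on each side, the minimax error is of order $P\min\{1,\sqrt{\log(k/s)/n}\}$.

We then let the Gaussian noise be correlated inside unknown groups of at most $g\le k/8$ detectors, with covariance eigenvalues at most $\Lambda$. An exhaustive max–min over cross-spectra removes the noise bias with an error of order at most $(\Lambda/k)\min\{1,\sqrt{g\log(k/g)/n}\}$. For every $n$ this order is optimal, logarithm included, when $g\ge(\log k)^{30}$ and signal powers up to $\Lambda/k$ are allowed.

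## 1. Introduction

Cosmological inference from the cosmic microwave background (CMB) rests largely on its angular power spectrum. The power of an observed map is the sum of a sky term and a noise term, and the second must be removed. One can subtract a noise model [1], or fit signal and noise spectra jointly [2]. One can also correlate maps from different detectors, as in WMAP [3] and in [4].

Polenta et al. [5] derived the analytic properties of this cross-power spectrum. They showed that, for many detectors of equal noise level, it loses almost no efficiency, and they built on it a Hausman test for residual bias. They also pointed out its weakness: noise shared by two detectors biases both estimators and, if there are only two detectors, escapes the test.

The cross-power spectrum thus replaces knowledge of the noise level with knowledge of which detectors are uncorrelated. In a large array the latter may be unavailable. In POLARBEAR, for instance, failed null tests were traced to correlated detector noise, whose clustering was found from the data [6]. We ask whether the spectrum can be estimated when a valid cross-spectrum exists but we are not told which one it is.

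The closest earlier work concerns standard errors under unknown cross-sectional dependence [7, 8, 9]. These methods locate the correlated pairs by thresholding sample correlations. This is costly when the correlations are weak. Correlations of size $1/g$ inside groups of $g$ detectors change the noise bias by a constant factor, yet detecting one such correlation takes about $g^2$ modes.

Our estimators use instead the max–min construction of Juditsky and Nemirovski [10] for linear functionals on unions of convex sets, which develops work of Cai and Low [11]. The general optimality guarantee of [10] loses a factor logarithmic in the number of sets. For unknown groups that factor is about $k\log(k/g)$, so it does not determine the attainable accuracy.

Our purpose is to determine that accuracy, up to absolute constants, in the Gaussian full-sky model of [5].

- **One unknown split.** A single independent detector identifies the spectrum, even if we do not know which it is. With bounded total power and $s$ detectors on the smaller side, ignorance of the split multiplies the worst-case error by $\sqrt{\log(k/s)}$, for $n\ge\log(k/s)$.
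- **Many unknown groups.** With bounded noise eigenvalues and $(\log k)^{30}\le g\le k/8$, the noise bias can be removed to a vanishing fraction of its maximal size exactly when $n\gg g\log(k/g)$.

The main difficulty is the lower bound in the second case. It requires comparing two mixtures, each of which contains hidden groups. Second moment bounds such as those of [12] compare one mixture with pure noise. Rush et al. [13] and Skeja et al. [14] compare two mixtures, but only for tests that are polynomials of low degree. We start from the recursive coefficients of [13], which are those of a quotient of generating functions, and use a deconvolution argument to bound the performance of all tests. Other rigorous consequences of low-degree bounds are given in [15].

Section 2 introduces the estimators and bounds their errors. Section 3 treats the Hausman test. Section 4 proves the lower bounds, and Section 5 lists what remains open. The comparison of the two mixtures is carried out in the Appendix.

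## 2. Power spectrum estimators

Let $x_i\in\mathbb R^n$ contain the real harmonic coefficients measured by detector $i$. Here $n=2\ell+1$ for one multipole, or $n$ is the number of modes in a band where the spectra are constant. We write
$$x_i=a+\nu_i,\qquad i=1,\dots,k,$$
with the sky $a$ independent of the noise.

Unless stated otherwise, the $n$ columns of the $k\times n$ data matrix are independent, with law
$$\mathcal N(0,\;CJ+N).\tag{1}$$
Here $C\ge0$ is the angular power, $J=\mathbf 1\mathbf 1^{\top}$, and $N$ is the positive semidefinite matrix of noise spectra. The variance formulae of [5] concern diagonal $N$. The pairwise cross-spectra are
$$K_{ij}=\langle x_i,x_j\rangle/n,\qquad EK_{ij}=C+N_{ij}.$$

The *minimax error* over a class of pairs $(C,N)$ is the infimum, over possibly randomized estimators, of the largest root mean square error on the class. The symbols $\lesssim$ and $\asymp$ hide absolute constants. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

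### 2.1. The spanning tree spectrum

Call a nonempty proper subset $A$ of the detectors a *valid split* if $N_{ij}=0$ whenever $i\in A$ and $j\notin A$. Nothing is assumed about correlations within either side. Define
$$\widetilde C=\max_{U}\ \min_{i\in U,\,j\notin U}K_{ij},\tag{2}$$
where $U$ ranges over all nonempty proper subsets.

We have $\widetilde C\le t$ exactly when the graph with edges $\{K_{ij}\le t\}$ is connected. Hence $\widetilde C$ is the longest edge of a minimum spanning tree for the weights $K_{ij}$, an instance of bottleneck duality [16]. It can be computed from $K$ in $O(k^2)$ operations.

For every nonempty proper $A$,
$$\min_{i\in A,\,j\notin A}K_{ij}\ \le\ \widetilde C\ \le\ \max_{i\in A,\,j\notin A}K_{ij}.\tag{3}$$
The first inequality follows by taking $U=A$. For the second, note that for any $U$, either $A\cap U$ and $A^c\cap U^c$ are both nonempty, or $A\cap U^c$ and $A^c\cap U$ are. So some pair is separated by both $A$ and $U$.

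Now apply (3) to the matrix $EK$, with $A$ a valid split. Both bounds equal $C$. Thus **$C$ is identified whenever a valid split exists**. Some such condition is needed, since noise common to all detectors can be absorbed into $C$.

Inequality (3) is deterministic. It applies equally to mask-corrected pairwise estimates and to anisotropic or non-Gaussian noise. The error never exceeds the largest pairwise error across a valid split.

**Theorem 1.** *Let $n\ge1$ and $1\le s\le k/2$. Consider the pairs $(C,N)$ in (1) with $C+N_{ii}\le P$ for all $i$, for which some valid split has at least $s$ detectors on each side. The minimax error for $C$ over this class is*
$$\asymp\ P\min\Big\{1,\sqrt{\frac{\log(k/s)}{n}}\Big\}.$$
*This order is attained in polynomial time.*

If the split is known, one pair gives an error $\lesssim P/\sqrt n$. Hence, in this class, ignorance of a balanced split costs only a constant factor.

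*Proof of the upper bound.* Put $r=\min\{k,\lceil3k/s\rceil\}$. Draw $\lceil25\log(2n)\rceil$ independent uniform subsets of $r$ detectors and compute (2) on each. Take the median of the results and truncate it to $[0,P]$.

Fix a valid split with at least $s$ detectors on each side, and call a subset good if it meets both sides. A subset fails to be good with probability at most $2e^{-3}<1/10$. By Hoeffding's inequality, at least three quarters of the subsets are good, except on an event of probability at most $1/(2n)$. That event contributes at most $P^2/(2n)$ to the mean square error.

Outside that event, at least a quarter of the subsets are good and give a value at least as far from $C$ as the median. So the squared error of the median is at most four times the average of the squared errors of the subsets, with bad subsets counted as zero.

On a good subset we use (3). Each $K_{ij}$ across the split is an average of $n$ independent variables with mean $C$ and sub-exponential norm $\lesssim P$. Bernstein's inequality and a union bound over at most $r^2$ pairs give a mean square error
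$$\lesssim P^2\{(\log r)/n+(\log r)^2/n^2\}.$$
Finally $\log r\lesssim\log(k/s)$, and truncation bounds the error by $P$. ∎

The lower bound is proved in Section 4.1.

Exact unbiasedness must be given up. Let $k\ge3$ and $s=1$, and consider the point $C=P/4$, $N=PI/4$. An unbiased estimator is integrable at twice this covariance, so its mean is a differentiable function of the covariance near the point. Changing one entry $N_{ij}=N_{ji}$ preserves a valid split and leaves $C$ unchanged. The gradient of the mean therefore vanishes, whereas its derivative in the direction $J$ would have to be 1.

### 2.2. The max–min spectrum

A large array is built so that noise averages down like $1/k$, and we now ask whether that gain survives.

For an integer $1\le g\le k/8$, let $\mathcal G(g,\Lambda,C_0)$ be the class of pairs $(C,N)$ such that:

- $0\le C\le C_0$ and $\|N\|_{\rm op}\le\Lambda$;
- for some partition of the detectors into groups of size at most $g$, $N_{ij}=0$ whenever $i$ and $j$ lie in different groups.

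The co-added map $\bar x=k^{-1}\sum_i x_i$ has raw spectrum $\widehat C^R=|\bar x|^2/n$. Its noise bias is
$$V=\mathbf 1^{\top}N\mathbf 1/k^2\le\Lambda/k.$$

**Theorem 2.** *For all $n\ge1$ and $1\le g\le k/8$, the minimax error for $C$ over $\mathcal G(g,\Lambda,C_0)$ is at most an absolute constant times*
$$\frac{C_0}{\sqrt n}+\frac{\Lambda}{k}\min\Big\{1,\sqrt{\frac{g\log(k/g)}{n}}\Big\}.\tag{4}$$
*If also $g\ge(\log k)^{30}$ and $C_0\ge\Lambda/k$, it is at least a positive absolute constant times (4).*

From now on we write
$$q=\lceil2k/g\rceil,\qquad L=\log q\asymp\log(k/g).$$

Let $\Pi$ be the set of partitions into at most $q$ groups of size at most $g$. Then $\log|\Pi|\le kL$. By repeatedly merging two groups of size at most $g/2$, we may assume that the true partition $\pi_*$ belongs to $\Pi$.

For $\pi,\pi'\in\Pi$ we build a cross-spectrum that is unbiased under both. Let $F_{ij}=1$ if $i$ and $j$ share a group in $\pi$ or in $\pi'$, including $i=j$. Let $F_{ij}=0$ otherwise. The entries of $p=F\mathbf 1$ are at most $2g$. Solve
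$$(kI+J-\operatorname{diag}(p)-F)\,w=p.\tag{5}$$
The matrix in (5) has all eigenvalues at least $k-4g\ge k/2$, so $|w|\le4g/\sqrt k$. Set
$$W_{ij}=\frac{(1-F_{ij})(1+w_i+w_j)}{k^2},\qquad C(\pi,\pi')=\sum_{i,j}W_{ij}K_{ij}.$$
Equation (5) says that every row of $W$ sums to $1/k$. The *max–min spectrum* is
$$\check C=\max_{\pi\in\Pi}\ \min_{\pi'\in\Pi}\ C(\pi,\pi').\tag{6}$$
For $g=1$ it is the cross-power spectrum of [5].

*Proof of the upper bound.* Put
$$\Delta=k^2W-J=-F+\operatorname{diag}(w)(J-F)+(J-F)\operatorname{diag}(w).$$
Each of the last two terms has Frobenius norm at most $\sqrt k\,|w|\le4g$. Hence
$$\Delta\mathbf 1=0,\qquad\|\Delta\|_{\rm op}\le10g,\qquad\|\Delta\|_F\le\sqrt{2kg}+8g\le5\sqrt{kg}.$$

Let $K^\nu_{ij}=\langle\nu_i,\nu_j\rangle/n$. Since $\Delta\mathbf 1=0$, the sky cancels from $\operatorname{tr}(\Delta K)$, and
$$C(\pi,\pi')=\widehat C^R+\operatorname{tr}(\Delta K^\nu)/k^2.$$
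If one of the partitions is $\pi_*$, then $\operatorname{tr}(WN)=0$, that is, $\operatorname{tr}(\Delta N)/k^2=-V$.

By symmetry of $C(\cdot,\cdot)$, the value $\check C$ lies between the smallest and the largest of the numbers $C(\pi_*,\pi)$. Therefore $\check V=\widehat C^R-\check C$ satisfies
$$|\check V-V|\le k^{-2}\max_{\pi\in\Pi}\big|\operatorname{tr}\{\Delta(\pi_*,\pi)(K^\nu-N)\}\big|.$$

For a symmetric matrix $A$ and a standard Gaussian vector $z$, the inequality
$$|z^{\top}Az-\operatorname{tr}A|\le2\|A\|_F\sqrt t+2\|A\|_{\rm op}t$$
holds with probability at least $1-2e^{-t}$ [17]. A union bound gives, with probability at least $1-\alpha$,
$$|\check V-V|\le\frac{\Lambda}{k^2}\Big(10\sqrt{\frac{kgt}{n}}+\frac{20gt}{n}\Big),\qquad t=kL+\log\frac2\alpha.\tag{7}$$

For $n\ge gL$, integrating (7) shows that $\check V$ has root mean square error $\lesssim(\Lambda/k)\sqrt{gL/n}$. For $n<gL$ we estimate $V$ by zero, with error at most $\Lambda/k$. In both cases we subtract the estimate of $V$ from $\widehat C^R$. Since $\widehat C^R$ has mean $C+V$ and standard deviation $(C+V)\sqrt{2/n}$, we obtain (4). ∎

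If the partition is known, no union bound is needed, and $C(\pi_*,\pi_*)$ has error $\lesssim(C_0+\Lambda/k)/\sqrt n$. Consider the noise-dominated case $C_0\asymp\Lambda/k$, with $n\ge gL$ and $g$ in the range of the lower bound. Ignorance of the groups then multiplies the minimax mean square error by a factor $\asymp g\log(k/g)$.

## 3. The Hausman test

The test of [5] compares the difference between the auto- and cross-power spectra with the bias predicted by a noise model. The statistic $\check V=\widehat C^R-\check C$ is the same difference, with (6) in place of the ordinary cross-spectrum.

To test a predicted bias $V_0$, reject when $|\check V-V_0|$ exceeds the right side of (7). This test has level $\alpha$ on $\mathcal G(g,\Lambda,C_0)$. Its power is at least $1-\alpha$ when $|V-V_0|$ exceeds twice the threshold.

The proof of (7) uses nothing about the sky. It also does not need independent modes. It holds for any centred Gaussian noise whose covariance on $\mathbb R^{kn}$ has norm at most $\Lambda$ and vanishes between groups, if we put $N=EK^\nu$.

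The sensitivity has the best possible order, in the following sense.

**Theorem 3.** *Let $n\ge1$, $(\log k)^{30}\le g\le k/8$ and $C_0\ge\Lambda/k$. The minimax error for the noise bias $V$ over $\mathcal G(g,\Lambda,C_0)$ is*
$$\asymp\ \frac{\Lambda}{k}\min\Big\{1,\sqrt{\frac{g\log(k/g)}{n}}\Big\}.$$

The upper bound was obtained in Section 2.2, and the lower bound is proved in Section 4.2. For small $\varepsilon$, determining the bias to within $\varepsilon\Lambda/k$ thus takes a number of modes of order $g\log(k/g)/\varepsilon^2$.

The quantity $V$ is also the variance of the mean of $k$ clustered errors. Theorem 3 therefore gives the number of independent Gaussian outcomes needed for a clustered standard error when the clusters are unknown, a version of the problem studied in [7, 8, 9].

## 4. Effect of noise correlation

We now show how correlated noise can imitate the sky. We use Le Cam's method [18] in the following form. Suppose that two mixtures of laws in a class are at $L^1$ distance at most 1. Suppose also that the target under every component of one exceeds the target under every component of the other by at least $\varepsilon$. Then the minimax error is at least $\varepsilon/4$.

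### 4.1. One unknown split

By scaling, take $P=2$. Divide the detectors into $r=\lfloor k/s\rfloor\ge2$ sets of size at least $s$. Give all detectors in set $i$ the same map $y_i$.

Let $a,z_1,\dots,z_r$ be independent standard Gaussian vectors in $\mathbb R^n$. Under $Q_0$, let $y_i=a+z_i$, so that $C=1$.

Under $Q_j$, change only $y_j$ to $(1-u)a+z_j$, where $0<u\le1/2$. This is model (1) with $C=1-u$ and set $j$ as a valid split. Indeed, at the level of the sets, the noise matrix has the two blocks $1-u+u^2$ and $I+uJ$.

Revealing $a$ can only increase the $\chi^2$ divergence. Given $a$, the likelihood ratios of the $Q_j$ to $Q_0$ are independent with mean one. Hence
$$\chi^2\Big(\frac1r\sum_jQ_j,\ Q_0\Big)\le\frac{Ee^{u^2|a|^2}-1}{r}\le\frac{e^{2nu^2}-1}{r}.$$
For $u^2=\min\{1/4,(\log r)/(2n)\}$ this is at most 1, and so is the $L^1$ distance. This completes the proof of Theorem 1. ∎

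### 4.2. Many unknown groups

Give the detectors independent uniform labels $b_i\in\{1,\dots,q\}$. Let $\mathcal E$ be the event that no label occurs more than $g$ times. Since $k/q\le g/2$, Chernoff's bound gives
$$\Pr(\mathcal E^c)\le qe^{-g/6}.\tag{8}$$

Let $B_{ij}=1\{b_i=b_j\}$, and define
$$\delta=\frac1{40}\min\Big\{\frac1g,\sqrt{\frac{L}{gn}}\Big\},\qquad M=\delta\Big\{B-I-\frac{J-I}{q}\Big\}.\tag{9}$$
On $\mathcal E$ we have $\|M\|_{\rm op}\le\delta g\le1/40$, because $0\preceq B-J/q\preceq gI$.

**Proposition 4.** *Let $Q_\pm$ be the mixture of the laws $\mathcal N(0,4I\pm M)^{\otimes n}$, with the labels conditioned on $\mathcal E$. There is an absolute constant $q_0$ such that $\|Q_+-Q_-\|_1\le1$ whenever $q\ge q_0$, $g\ge L^{30}$ and $n\ge1$.*

The proof is in the Appendix. We deduce the remaining lower bounds from it, taking $\Lambda=5$ by scaling.

Suppose first that $q\ge q_0$. Since $q\le k$, we have $g\ge L^{30}$. Add an independent common signal of power $\delta/q$ under both mixtures, which cannot increase their distance. The covariances become $C_\pm J+N_\pm$, where
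$$C_+=0,\qquad C_-=\frac{2\delta}{q},\qquad N_\pm=4I\pm\delta\{B-(1-1/q)I\}.$$

The matrices $N_\pm$ are block diagonal, with eigenvalues in $[3,5]$, and $C_-\le1/k\le C_0$. So both pairs belong to the class. Since $\mathbf 1^{\top}B\mathbf 1\ge k^2/q$, the noise biases satisfy
$$\pm(V_\pm-4/k)\ge\delta(1/q-1/k)\ge\delta/(2q).$$
Thus both $C$ and $V$ are separated by at least
$$\frac{\delta}{q}\asymp\frac1k\min\Big\{1,\sqrt{\frac{gL}{n}}\Big\}.$$
This proves Theorem 3 and gives the second term of (4).

The first term of (4) is cosmic variance. Take $N=0$, and let $C$ equal $C_0$ or $C_0(1-1/(2\sqrt n))$. The Kullback–Leibler divergence of the second law from the first is at most $1/8$, so their $L^1$ distance is at most $1/2$.

If $q<q_0$, replace $g$ by $\lfloor2k/q_0\rfloor\le g$. This shrinks the class and changes the rates by a constant factor. Proposition 4 then applies once $k$ exceeds an absolute constant.

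For bounded $k$, the first term of (4) dominates, because $C_0\ge\Lambda/k$. Theorem 3 follows in that case by comparing $N=\Lambda I$ with $N=\Lambda(1-1/(2\sqrt{kn}))I$, at $C=0$. This completes the proofs of Theorems 2 and 3. ∎

## 5. Conclusions

Estimating the power spectrum without a noise model requires only that a valid split of the detectors exist. It need not be known, and the spanning tree spectrum uses it without finding it. For Gaussian full-sky data with bounded total power, we have obtained the order of the minimax error for every number of detectors, number of modes and size of the split.

For unknown groups and bounded noise eigenvalues, the threshold for removing the noise bias is $n\asymp g\log(k/g)$ throughout the range $(\log k)^{30}\le g\le k/8$.

Three limitations should be stated.

- The estimator (6) searches over all partitions. We do not know whether its rate can be attained in polynomial time.
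- The exponent 30 has not been optimized, and the exact rate for smaller groups is open. The logarithm in (4) is unnecessary at $g=1$.
- The theorems give orders of magnitude. We have not run simulations, and the constants relevant to a particular instrument remain to be measured.

## Appendix

We prove Proposition 4. Limits are taken as $q\to\infty$, uniformly in $n$ and in $g\ge L^{30}$. By (8) we may assume $\Pr(\mathcal E)\ge1/2$. We use throughout that
$$\delta g\le1/40,\qquad n\delta^2g\le L/1600,\qquad k/q\le g/2.$$

### A.1. Deconvolution

For a power series $f(\xi)=\sum_\gamma c_\gamma\xi^\gamma$ in $\xi\in\mathbb R^{k\times n}$, put $\|f\|^2=\sum_\gamma\gamma!\,c_\gamma^2$. When this is finite, let $\mu_f$ be the signed measure with density $\sum_\gamma c_\gamma\mathrm{He}_\gamma$ relative to the standard Gaussian law, where $\mathrm{He}_\gamma$ are the Hermite polynomials [19]. This density has $L^2$ norm $\|f\|$, so $\|\mu_f\|_1\le\|f\|$. The Laplace transform of $\mu_f$ is $f(\xi)e^{|\xi|^2/2}$.

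All our series are even. We write $f_d$ for the part of degree $2d$, and $f_{\le D}=\sum_{d\le D}f_d$. We also put $Sf(\xi)=f(\xi/\sqrt2)$, so that $(Sf)_d=2^{-d}f_d$. Three standard facts are needed.

**(i)** The convolution $\mu_f*\mu_h$, rescaled by $1/\sqrt2$, is $\mu_{S(fh)}$, as one sees from Laplace transforms. Its density is the conditional expectation, given $Z+Z'$, of the product of the two densities at independent standard Gaussians $Z,Z'$. Hence
$$\|S(fh)\|\le\|f\|\,\|h\|.\tag{A1}$$

**(ii)** For symmetric $A$, let $\psi_A(\xi)=\exp(\tfrac12\operatorname{tr}\xi^{\top}A\xi)$. If $A$ and $A'$ have operator norm below 1, then $\mu_{\psi_A}=\mathcal N(0,I+A)^{\otimes n}$, and Gaussian integration gives
$$\langle\psi_A,\psi_{A'}\rangle=\det(I-AA')^{-n/2}.\tag{A2}$$

**(iii)** If $f_d(\xi)=\langle T,\xi^{\otimes2d}\rangle$ for a tensor $T$ of Euclidean norm $|T|$, then
$$\|f_d\|^2=\sum_{\sigma}\langle T,\sigma T\rangle\le(2d)!\,|T|^2,\tag{A3}$$
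where $\sigma$ ranges over the permutations of the $2d$ factors.

Now define
$$f^\pm=E[\psi_{\pm M}\mid\mathcal E],\qquad\varphi^\pm=E\psi_{\pm M},\qquad D=\lceil L^2\rceil,$$
$$h=(\varphi^+/\varphi^-)_{\le D},\qquad\epsilon^\pm=(f^\pm-\varphi^\pm)_{\le D}.$$
The quotient is taken as a formal power series. Changing the sign of $M$ multiplies the part of degree $2d$ by $(-1)^d$. Hence $\|f^+\|=\|f^-\|$ and $\|\epsilon^+\|=\|\epsilon^-\|$.

The laws $Q_\pm$, rescaled by $1/2$, are $\mu_{S^2f^\pm}$. Write
$$f^+-f^-=f^-(h-1)+R,\qquad R=f^+-f^-h.$$

By (i), the measure associated with $S^2\{f^-(h-1)\}$ is obtained from $\mu_{h-1}$ by rescaling and by convolving with probability measures. Its $L^1$ norm is therefore at most $\|h-1\|$, however large $\|f^-\|$ may be. This is the point of the decomposition.

For the remainder, the definition of $h$ gives $R_{\le D}=(\epsilon^+-\epsilon^-h)_{\le D}$. By (A1),
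$$\|S^2R_{\le D}\|\le(1+\|h\|)\|\epsilon^+\|,$$
$$\|S^2(R-R_{\le D})\|\le2^{-D}\|SR\|\le2^{-D}(1+\|h\|)\|f^+\|.$$
Consequently
$$\|Q_+-Q_-\|_1\le\|h-1\|+(1+\|h\|)\big(\|\epsilon^+\|+2^{-D}\|f^+\|\big).\tag{A4}$$

For any labels, (A3) gives $\|(\psi_M)_d\|\le(\sqrt n\,\|M\|_F)^d\le k^d$. By (8),
$$\|\epsilon^+\|\le4k^Dqe^{-g/6}\to0,$$
because $k\le qg$ and $L\le g^{1/30}$. We show below that
$$\|h-1\|\to0,\qquad\|f^+\|^2\le6e^{L^2}+7.\tag{A5}$$
Since $\log2>1/2$, the right side of (A4) then tends to zero, which proves the proposition.

### A.2. The quotient is close to one

For a pair $e=\{i,j\}$ put $\omega_e=B_{ij}-1/q$ and $\Xi_e=\langle\xi_i,\xi_j\rangle$. Then $\psi_M=\exp(\delta\sum_e\omega_e\Xi_e)$.

In $\log\varphi^+-\log\varphi^-$ the even cumulants cancel, and the first cumulant is zero. What remains is the sum, over odd $d\ge3$, of
$$u_d=\frac{2\delta^d}{d!}\sum_{e_1,\dots,e_d}\kappa(e_1,\dots,e_d)\,\Xi_{e_1}\cdots\Xi_{e_d},$$
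where $\kappa$ is the joint cumulant of $\omega_{e_1},\dots,\omega_{e_d}$.

Regard $e_1,\dots,e_d$ as a multigraph with $v$ vertices. The cumulant vanishes if the multigraph is disconnected. It also vanishes if some vertex has degree one, because the corresponding $\omega_e$ is then independent of the others. So only $2\le v\le d$ contributes.

The product of the indicators $B_{ij}$ over a set of edges has mean $q^{-\mathrm{rank}}$, where the rank is the size of a spanning forest. For any partition of the $d$ edges, the ranks of the parts sum to at least $v-1$. In the formula for a cumulant in terms of moments, the coefficients have absolute sum at most $d^d$. Hence
$$|\kappa|\le d^dq^{1-v}.$$
At most $k^vd^{2d}$ sequences of edges have $v$ vertices.

The polynomials $\Xi_e$ are represented by orthogonal tensors of squared norm $n$. Put $m=\min(g,q)$. Then $u_d$ is represented by a tensor $T_d$ with
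$$|T_d|^2\le\frac{4(n\delta^2)^dd^{4d}}{d!^2}\sum_{v=2}^dg^vq^{2-v}\le\frac{4d^{4d+1}}{d!^2}L^dm^{2-d}.$$
For $d\ge3$ we have $m^{2-d}\le m^{-d/3}$, $4d\le4^d$ and $d!\ge(d/3)^d$. Thus, for $3\le d\le D$,
$$(2D)^d|T_d|\le\eta^d,\qquad\eta=12D^2L^{1/2}m^{-1/6}.$$
For large $q$ we have $m\ge L^{30}$, so $\eta\lesssim L^{-1/2}\to0$.

Euclidean norms multiply under tensor products, and $\sqrt{(2d)!}\le(2D)^d$ for $d\le D$. Expanding $h=(\exp\sum_d u_d)_{\le D}$ and using (A3), we obtain
$$\|h-1\|\le\exp\Big(\sum_{d\ge3}\eta^d\Big)-1\to0.$$

### A.3. The norm of $f^+$: terms with $d\le2n$

Let $b'$ be an independent copy of the labels, with associated $B',M',\omega',\mathcal E'$. Write $E_*$ for expectation conditional on $\mathcal E\cap\mathcal E'$.

The polynomial $f^+_d$ is represented by $T\otimes Y$, where
$$T=\frac{E[M^{\otimes d}\mid\mathcal E]}{2^dd!},\qquad Y=I_n^{\otimes d}.$$
The numbers $\langle Y,\sigma Y\rangle$ are nonnegative. Their sum is the squared norm of the polynomial $|y|^{2d}$ on $\mathbb R^n$. By (A2) with $k=1$, this equals $2^dd!\,n(n+2)\cdots(n+2d-2)$.

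Since $\langle T,\sigma T\rangle\le|T|^2$, (A3) gives
$$\|f^+_d\|^2\le\Big(\frac{n+2d}{2}\Big)^d\frac{E_*(\operatorname{tr}MM')^d}{d!}.$$
All these moments are nonnegative, being squared norms. Put $x=5n\delta^2$, so that $xg\le L/320$. Then
$$\sum_{d\le2n}\|f^+_d\|^2\le E_*\exp\Big(x\sum_e\omega_e\omega'_e\Big).\tag{A6}$$

Fix $b'$ satisfying $\mathcal E'$, and drop the conditioning on $b$ at the cost of a factor 2. The inequality $\mathbf 1^{\top}B\mathbf 1\ge k^2/q$ gives $\sum_e\omega_e\ge-k/2$. Therefore
$$\sum_e\omega_e\omega'_e\le\frac g4+\sum_{G}\sum_{e\subset G}\omega_e,$$
where $G$ ranges over the groups of $b'$. The inner sums are independent.

Put $y=\exp(x)-1\le2x$. Then
$$\exp(x\omega_e)=\zeta\Big(1+\frac{y}{q+y}\,q\omega_e\Big),\qquad\zeta=(1+y/q)\exp(-x/q)\le\exp(x^2/q).$$
Expanding the product over $e\subset G$ gives a sum over simple graphs $H$ on $G$. The weight of $H$ is
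$$\Big(\frac{y}{q+y}\Big)^{|H|}\Phi(H),\qquad\Phi(H)=E\prod_{e\in H}q\omega_e,$$
where $|H|$ is the number of edges.

Each $q\omega_{\{i,j\}}$ is the sum of the nontrivial characters of $\mathbb Z_q$ at $b_i-b_j$. Hence $\Phi(H)$ counts the nowhere-zero $\mathbb Z_q$-flows on $H$. It is multiplicative over components and vanishes on nonempty trees. For connected $H$ with $v$ vertices it lies in $[0,q^{|H|-v+1}]$, so the weight is at most $y^{|H|}q^{1-v}$.

A connected simple graph that is not a tree has $v\ge3$ and contains a spanning tree plus one edge. On a given vertex set, this subgraph can be chosen in at most $v^v$ ways. The total weight of connected graphs is therefore at most
$$\sum_{v=3}^{g}\binom gv v^vy^v(1+y)^{v^2/2}q^{1-v}\le q\sum_{v\ge3}\Big(\frac{3gy\exp(xg/2)}{q}\Big)^v\le\frac1q.$$
In the last step we used $3gy\exp(xg/2)\le q^{1/4}$.

The total weight of all graphs is thus at most $\exp(1/q)$. Each group contributes a factor of at most $\exp\{(x^2g^2+1)/q\}$, and there are at most $q$ groups. By (A6),
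$$\sum_{d\le2n}\|f^+_d\|^2\le2\exp(xg/4+x^2g^2+1)\le6e^{L^2}.\tag{A7}$$

### A.4. The norm of $f^+$: terms with $d>2n$

We claim that
$$\sum_d4^d\|f^+_d\|^2=\|E[\psi_{2M}\mid\mathcal E]\|^2\le7e^{2n}.\tag{A8}$$
This gives $\sum_{d>2n}\|f_d^+\|^2\le7(e^2/16)^n\le7$, which with (A7) completes (A5).

Put $\theta=4\delta$, $M_1=\theta(B-I)$ and $M_2=-\theta(J-I)/q$. Then $\psi_{2M}=S(\psi_{M_1}\psi_{M_2})$. The matrix $M_2$ is not random and $\|M_2\|_F\le1/20$, so (A2) gives $\|\psi_{M_2}\|^2\le e^n$. By (A1) and (A2), it suffices to prove
$$E_*\det\{I-\theta^2(B-I)(B'-I)\}^{-n/2}\le7e^n.\tag{A9}$$

Form a bipartite multigraph with $q$ vertices on each side, in which edge $i$ joins the left vertex $b_i$ to the right vertex $b'_i$. On $\mathcal E\cap\mathcal E'$ its degrees are at most $g$. We count two parallel edges as a simple cycle of length two.

The trace of $\{(B-I)(B'-I)\}^j$ counts the cyclically non-backtracking closed walks of length $2j$ that start on the right. At most $j$ of them are rotations of one another. Expanding the logarithm, minus the log-determinant in (A9) is therefore at most the sum of $\theta^{\rm length}$ over such walks, taken up to rotation.

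Each walk can be rotated so that it begins with a simple cycle $\gamma$, namely the one closed at its first repeated vertex. There are $2|\gamma|$ ways to traverse $\gamma$, and at most $g^s$ ways to continue for $s$ more steps. Since $\theta g\le1/2$,
$$-\log\det\{I-\theta^2(B-I)(B'-I)\}\le4\sum_\gamma|\gamma|\theta^{|\gamma|}\le2\sum_\gamma\rho^{|\gamma|},\qquad\rho=8\delta.$$

Let $X_t$ be the sum of $n\rho^{|\gamma|}$ over the cycles whose highest-numbered edge is $t$. These cycles correspond to paths from $b_t$ to $b'_t$ among the first $t-1$ edges. Let $\mathcal E_t$ be the event that those edges give all vertices degree at most $g$. On $\mathcal E\cap\mathcal E'$, the integrand of (A9) is at most $\exp(Z_1+Z_2)$, where
$$Z_1=\sum_t1_{\mathcal E_t}\min(X_t,1),\qquad Z_2=\sum_tX_t1\{X_t>1\}.$$
We bound both under the unconditioned law of the labels.

*The sum $Z_1$.* On $\mathcal E_t$, at most $g^l$ paths of length $l$ leave $b_t$. Each ends at $b'_t$ with probability at most $1/q$. Since $\rho g\le1/5$, the mean of $X_t$ given the earlier edges is at most $2n\rho^2g/q$. Using $e^{2z}\le1+7z$ on $[0,1]$ and conditioning successively,
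$$Ee^{2Z_1}\le\exp(14kn\rho^2g/q)\le\exp(7n\rho^2g^2)\le e^{2n}.$$

*The sum $Z_2$.* Let $m_a$ be the largest number of parallel edges at the right vertex $a$. The last step of a path to $b'_t$ can be made in at most $m_{b'_t}$ ways. So, on $\mathcal E\cap\mathcal E'$,
$$X_t\le2n\rho^2m_{b'_t}\le\frac{L\,m_{b'_t}}{12g}.$$
Put $s_0=12g/L\ge12$. At most $g$ edges end at each $a$, and hence
$$Z_2\le\frac L{12}\sum_am_a1\{m_a>s_0\}.$$

Given $b'$ satisfying $\mathcal E'$, the $m_a$ are independent. For $s>s_0$ and large $q$,
$$\Pr(m_a\ge s\mid b')\le q\binom gsq^{-s}\le q(L/q)^s\le q^{-s/2}.$$
Therefore
$$E\big[1_{\mathcal E\cap\mathcal E'}e^{2Z_2}\big]\le\Big(1+\sum_{s>12}q^{s/6-s/2}\Big)^q\le(1+1/q)^q\le e.$$

By the Cauchy–Schwarz inequality and $\Pr(\mathcal E\cap\mathcal E')\ge1/4$, the left side of (A9) is at most $4e^{n+1/2}\le7e^n$. This proves (A8), and with it Proposition 4. ∎

## References

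[1] Hivon E et al. 2002 *ApJ* **567** 2

[2] Delabrouille J, Cardoso J F and Patanchon G 2003 *MNRAS* **346** 1089

[3] Hinshaw G et al. 2003 *ApJS* **148** 135

[4] Tristram M, Macías-Pérez J F, Renault C and Santos D 2005 *MNRAS* **358** 833

[5] Polenta G, Marinucci D, Balbi A, de Bernardis P, Hivon E, Masi S, Natoli P and Vittorio N, Unbiased estimation of an angular power spectrum, arXiv:astro-ph/0402428

[6] Cheung K, CMB data analysis in the example of the POLARBEAR experiment and the LiteBIRD experiment, arXiv:2609.32037

[7] Bai J, Choi S H and Liao Y 2024 Standard errors for panel data models with unknown clusters, *J. Econometrics* **240**

[8] Cai Y, Panel data with unknown clusters, arXiv:2106.05503

[9] DellaVigna S, Imbens G, Kim W and Ritzwoller D M, Using multiple outcomes to adjust standard errors for spatial correlation, arXiv:2504.13295

[10] Juditsky A and Nemirovski A, Near-optimal recovery of linear and N-convex functions on unions of convex sets, arXiv:1804.00355

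[11] Cai T T and Low M G 2004 *Ann. Statist.* **32** 552

[12] Banks J, Moore C, Vershynin R, Verzelen N and Xu J 2018 *IEEE Trans. Inform. Theory* **64** 4872

[13] Rush C, Skerman F, Wein A S and Yang D, Is it easier to count communities than find them?, arXiv:2212.10872

[14] Skeja A, Gutiérrez Espinoza D, Skerman F and Wein A S, Sharp low-degree thresholds for planted-vs-planted testing, arXiv:2606.05266

[15] Hsieh J-T, Kane D M, Kothari P K, Li J, Mohanty S and Tiegel S, Rigorous implications of the low-degree heuristic, arXiv:2601.05850

[16] Edmonds J and Fulkerson D R 1970 *J. Combin. Theory* **8** 299

[17] Boucheron S, Lugosi G and Massart P 2013 *Concentration Inequalities* (Oxford University Press), chapter 2

[18] Tsybakov A B 2009 *Introduction to Nonparametric Estimation* (Springer), chapter 2

[19] Janson S 1997 *Gaussian Hilbert Spaces* (Cambridge University Press)
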